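# From Single Sites to Blocks: High-Accuracy Discrete Diffusion Sampling with $d^{1/3}$ Score Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Shroff and Liang showed that Gibbs correctors sample a uniform-rate discrete diffusion model on $[S]^d$ to total variation error $\varepsilon$ in $\widetilde{\mathcal O}(1/\rho_*)$ steps, where $\rho_*$ is the contraction rate of the Gibbs sampler. Since $\rho_*\le 1/d$, that bound is never sublinear in the dimension. We introduce the Probed Block Gibbs (PBG) sampler. For a fixed vocabulary and bounded scores, and under the same contraction hypothesis, it uses $d^{1/3}\,\mathrm{polylog}(d/\varepsilon)$ score evaluations on every run, with no dependence on $\rho_*$. In fact contraction can be replaced by a Lipschitz condition on the log-score. No bounded degree, higher-order smoothness, warm start or density evaluation is needed. The main new tool is a linearization lemma: a function with bounded discrete gradient is affine up to error $\widetilde{\mathcal O}(\eta)$ on random sets of density $\eta$. It allows about $d^{2/3}$ tokens to be resampled jointly at polylogarithmic cost.

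## 1 Introduction

Discrete diffusion models generate text, graphs and other symbolic data by reversing a noising process [1, 2]. Their cost is dominated by calls to a score network. One call returns information about all $d$ tokens, so one may hope to generate a sample with far fewer than $d$ calls.

Existing guarantees for uniform-rate models are of two kinds. Samplers that update many tokens per call incur a discretization error, and their cost is polynomial in $1/\varepsilon$. Samplers with polylogarithmic dependence on $1/\varepsilon$ change one token per call. The Gibbs-Accelerated Discrete Diffusion (GADD) sampler of Liang, Shroff and Liang [3] is of the second kind. Up to lower-order factors, their Theorem 1 bounds its cost by
$$\log(d/\varepsilon^2)\,\log\big(d^3S/\varepsilon^2+d^2M/\varepsilon\big)\big/\rho_*,$$
where $M$ bounds the score. Even for high-temperature Ising models, the example highlighted there, this is at least linear in $d$. This suggests the following question.

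*Question: Can the polylogarithmic dependence on accuracy be kept while the number of score evaluations becomes sublinear in the dimension?*

We show that it can, with exponent $1/3$.

### 1.1 Our Contributions

**Algorithmic Design:** PBG resamples random blocks of about $d^{2/3}$ tokens. It probes each block with $\mathcal O(\log d)$ calls and fits a surrogate in which each token has at most one partner. An accept-reject step that uses only scores then removes the error of the surrogate.

**Theoretical Analysis:** If the score is bounded by $M$ and the log-score is $\Lambda$-Lipschitz, PBG uses $d^{1/3}\,\mathrm{poly}(M,\Lambda,\log(d/\varepsilon))$ calls (Theorem 1). The contraction hypothesis of [3] gives $\Lambda\le 2SM$. For fixed $S$ and $M$, the factor $1/\rho_*\ge d$ therefore becomes $d^{1/3}$ (Corollary 1).

**A Linearization Lemma:** A first-order Lipschitz condition forces near-linearity on sparse random sets (Lemma 4). This lets us treat interactions of any order, including those whose pattern changes with the configuration.

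| Algorithm | Score evaluations | Target | Reference |
|---|---|---|---|
| $\tau$-leaping | $\widetilde{\mathcal O}(d/\varepsilon^2)$ | general | [4] |
| Parallel first-order samplers | $\widetilde{\mathcal O}(\mathrm{DTC}/\varepsilon^2)$ | general | [5, 6] |
| Uniformization | $\widetilde{\mathcal O}(d)$, random | general, on the hypercube | [7, 8] |
| GADD | $\widetilde{\mathcal O}(1/\rho_*)$, where $1/\rho_*\ge d$ | Gibbs contraction | [3] |
| **PBG** | $\widetilde{\mathcal O}(d^{1/3})$ | Gibbs contraction or Lipschitz log-score | **Theorem 1** |

*Table 1: Cost of reaching total variation error $\varepsilon$, with $S,M,\Lambda$ fixed. The notation hides powers of $\log(d/\varepsilon)$. DTC is the dual total correlation, which has order $d$ already for $d/2$ independent pairs of correlated bits. The rows use different measures of score error.*

### 1.2 Related Works

Appendix A credits the probabilistic tools that we borrow.

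**Convergence Theory for Uniform-Rate Samplers.** Uniformization simulates the reverse process with nearly linearly many calls [7, 8]. Linear dependence on $d$ is necessary for $\tau$-leaping [4], while other first-order samplers adapt to the dual total correlation at polynomial cost in $1/\varepsilon$ [5, 6]. Chen and Wang [6] also show that $\widetilde\Theta(\sqrt d)$ calls are necessary and sufficient for certain random empirical measures. Their lower bound concerns targets outside our assumptions and a different error model.

**Acceleration through Multi-Site Updates.** Lee [9] resamples random blocks using product proposals. For Ising models, his parallel time is governed by the Frobenius norm of the interaction matrix, which can be of order $\sqrt d$. Liu and Yin [10] simulate Gibbs updates in few parallel rounds, but one round evaluates conditionals at many different configurations. Locally balanced proposals [11] can flip about $d^{2/3}$ coordinates in a scaling limit for product targets, given density evaluations [12]. For continuous data, Chen, Chewi, Daskalakis and Rakhlin [13] obtain high accuracy from scores alone, and we use their Poisson acceptance coin.

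## 2 Preliminaries

### 2.1 Discrete Diffusion Sampling

The forward process on $[S]^d$ jumps to each Hamming neighbor at rate $1/S$. Let $q_t$ be its law at time $t$. Each token is redrawn uniformly at rate one, so
$$\mathrm{TV}(q_T,\mathrm{Uniform})\le de^{-T}.\tag{1}$$
By Bayes' rule, the reverse transition over a time step $\kappa\le1$ is
$$q_{t|t+\kappa}(x\mid y)\propto q_t(x)\Big(\frac{\lambda}{S-1}\Big)^{\mathrm{Ham}(x,y)},\qquad \lambda:=\frac{(S-1)(e^\kappa-1)}{S+e^\kappa-1}\in[\kappa/4,2\kappa].\tag{2}$$
One *score evaluation* at $(t,x)$ returns estimates $s_t(y,x)$ of $q_t(y)/q_t(x)$ for all neighbors $y$ of $x$. Evaluations at different configurations are counted separately.

### 2.2 Random-Scan Gibbs Samplers

The Gibbs kernel $P_t$ picks a site $i$ with probability $w_i$ and redraws it from $q_t^i(\cdot\mid x^{-i})$. Let $W_1$ be the Wasserstein distance for the Hamming metric. The hypothesis of [3] is
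$$W_1(\nu_1P_t,\nu_2P_t)\le(1-\rho_t)W_1(\nu_1,\nu_2)\quad\text{for all }\nu_1,\nu_2,\qquad \rho_*:=\inf_{t\in[\delta,T]}\rho_t>0.\tag{3}$$
That paper calls $\rho_t$ the spectral gap.

### 2.3 List of Notations

We identify $z\in\{0,1\}^E$ with a subset of $E$ and put $D_j\phi(z)=\phi(z\cup j)-\phi(z\setminus j)$. For a positive law $\pi$ on $\{0,1\}^E$, its log-odds are $g_i=D_i\log\pi$. Its conditional probabilities are $p_i=\sigma(g_i)$, where $\sigma$ is the logistic function. Note that $D_jg_i=D_ig_j$ and $D_ig_i=0$.

An *$\eta$-random subset* includes each element independently with probability $\eta$. We write $[u]_0^1$ for $u$ clipped to $[0,1]$, and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes absolute constants.

## 3 Discrete Diffusion Sampling with Block Correctors

### 3.1 The PBG Algorithm

Let $M,\Lambda\ge1$ be the constants in Section 3.3, let $\delta\ge0$, and let $C_0$ be a large absolute constant. Set
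$$\kappa=\frac1{16M^3\Lambda},\qquad N=\Big\lceil\frac{\log(4d/\varepsilon)}{\kappa}\Big\rceil,\qquad t_k=\delta+k\kappa,\qquad T=t_N,$$
$$K=\lceil C_0M^4\Lambda\log(4d/\varepsilon)\rceil,\qquad \eta=d^{-1/3}K^{-4},\qquad J=K^{33},\qquad h=J^{-27}.$$

**Algorithm 1 (PBG).** Draw $x$ uniformly from $[S]^d$. For $k=N-1,\dots,0$, set $y\leftarrow x$ and repeat the following $2K$ times.

1. If $x^i\ne y^i$, put $a^i=x^i$. Otherwise draw $a^i$ uniformly from $[S]\setminus\{y^i\}$.
2. For $z\subseteq[d]$, let $x[z]$ equal $a$ on $z$ and $y$ elsewhere. Run Algorithm 2 on $\pi(z)\propto\lambda^{|z|}q_{t_k}(x[z])$, and set $x\leftarrow x[z]$ for its output $z$.

Return the final $x$.

One score evaluation at $(t_k,x[z])$ estimates every log-odds $g_i(z)$ of $\pi$, because $g_i(z)-\log\lambda$ is plus or minus the logarithm of one score entry.

**Algorithm 2 (binary sampler).** Start at $z=\emptyset$ and repeat the following $\lceil18K/\eta\rceil$ times.

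1. Exchange the labels $0$ and $1$ where needed so that the current state is $\emptyset$. Draw an $\eta$-random block $B\subseteq[d]$.
2. Fit a surrogate $r$ on subsets of $B$, with a partition $B=B_1\cup B_2$, as in Section 3.2. Draw $z\sim r$.
3. Repeat $J^{29}$ times: choose $B_1$ or $B_2$ by a fair coin, draw an $h$-random subset $U$ of it, and make $J^5$ accept-reject moves on $U$, as in Section 3.2.
4. Undo the exchange of labels.

### 3.2 Constructing Proposals and Acceptance Probabilities from the Score

**The surrogate.** Write the site indices with $\lceil\log_2d\rceil$ binary digits. Let $\mathcal H$ consist of $\emptyset$, $[d]$, and the sets on which a given digit has a given value. On any two distinct sites, these sets show all four membership patterns.

For each $H\in\mathcal H$, read $(g_i(B\cap H))_{i\in B}$ with one evaluation. Add independent $\mathrm{Uniform}[-\eta,\eta]$ noise to each reading. For each $i\in B$, choose
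$$\varphi_i(z)=\gamma_i+\beta_iz^{j(i)},\qquad j(i)\in B\setminus\{i\},$$
with both values in $[-\log K,\log K]$, to minimize the largest deviation from the readings for $i$. If $|B|=1$, take $\varphi_i$ constant.

Call $i$ and $j(i)$ *paired* if $j(j(i))=i$. Define
$$\hat g_i(z)=\begin{cases}\gamma_i+\frac12(\beta_i+\beta_{j(i)})z^{j(i)}&\text{if $i$ is paired},\\ \gamma_i&\text{otherwise.}\end{cases}$$
These are the log-odds of a law $r$ that is a product over pairs and singletons. Choose $B_1,B_2$ so that every pair is split.

The block target is $\nu=\pi_B:=\pi(\cdot\mid z\subseteq B)$. We write
$$F=\log(\nu/r),\qquad G_i=D_iF=g_i-\hat g_i,\qquad G=(G_i)_{i\in B}.$$

**One accept-reject move.** If $U$ is empty, do nothing. Otherwise form $z'$ from $z$ by redrawing each bit $i\in U$ independently with mean $m_i=\sigma(\hat g_i(z))$. Since $U$ contains no pair, this is the conditional law of $r$ on $U$.

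To estimate $\Delta=F(z')-F(z)$, let $n=|U|$ and $L_n=\sum_{l\le n}1/l$. Draw $l\in[n]$ with probability $1/(lL_n)$, and then a uniform set $I\subseteq U$ of size $l$. Let $w$ equal $z$ on $I$ and $z'$ elsewhere. One evaluation gives
$$Y(z,z')=L_n\sum_{i\in I}(z'^i-m_i)G_i(w).\tag{4}$$
Let $\hat\Delta_0,\dots,\hat\Delta_J$ each be an average of $J^{10}$ fresh copies of $Y(z,z')-Y(z',z)$. Draw $\mathsf n\sim\mathrm{Poisson}(4\log J)$, and accept $z'$ with probability
$$\big[3\log J+1-|\hat\Delta_0|\big]_0^1\ \prod_{l=1}^{\min(\mathsf n,J)}\Big[\frac12+\frac{\hat\Delta_l}{8\log J}\Big]_0^1.\tag{5}$$

### 3.3 Convergence Analysis of PBG

The *exact run* is Algorithm 1 executed with the true scores.

**Assumption 1.** For every $\ell$, the $\ell$-th query $(t,x)$ of the exact run satisfies
$$\mathbb E\sum_{y:\,\mathrm{Ham}(x,y)=1}\frac1S\Big|s_t(y,x)-\frac{q_t(y)}{q_t(x)}\Big|\le\varepsilon_{\rm est}.$$
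A query that is not made contributes zero.

This follows Assumption 1 of [3], which has the same integrand and also averages along the sampler without estimation error. The two samplers differ, so neither assumption implies the other. A uniform error bound implies both.

**Assumption 2.** For $t\in[\delta,T]$ and neighbors $x,y$, both $s_t(y,x)$ and $q_t(y)/q_t(x)$ lie in $[M^{-1},M]$.

In [3] this bound is stated only for $s_t$. We need it for the true ratio as well.

**Assumption 3.** For $t\in[\delta,T]$ and $x,y$ differing only at site $j$,
$$\sum_{i\ne j}\max_{a,b\in[S]}\left|\log\frac{q_t^i(a\mid x^{-i})}{q_t^i(b\mid x^{-i})}-\log\frac{q_t^i(a\mid y^{-i})}{q_t^i(b\mid y^{-i})}\right|\le\Lambda.$$

The bound is imposed one configuration at a time, so the sites that $j$ influences may change with $x$. The constant $\Lambda$ need not be small.

**Theorem 1 (Convergence of PBG).** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, and suppose Assumptions 1–3 hold with $\varepsilon_{\rm est}\le\varepsilon/(Sd^{2/3}K^C)$. Then the output of Algorithm 1 is within total variation distance $\varepsilon$ of $q_\delta$. On every run, the number of score evaluations satisfies*
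$$N_{\rm total}\le d^{1/3}K^C=d^{1/3}\,\mathrm{poly}\big(M,\Lambda,\log(d/\varepsilon)\big).$$

Proposition 1 below derives Assumption 3 from (3), which gives a direct comparison with GADD.

**Corollary 1.** *Fix $S$ and $M$. Suppose (3) holds for uniform scan weights, and Assumptions 1–2 hold with $\varepsilon_{\rm est}\le\varepsilon d^{-2/3}/\mathrm{polylog}(d/\varepsilon)$. Then PBG reaches error $\varepsilon$ with*
$$N_{\rm total}\le d^{1/3}\,\mathrm{polylog}(d/\varepsilon),$$
*however small $\rho_*$ is.*

Up to logarithms, this saves a factor of at least $d^{2/3}$ over [3]. The tolerated score error also rises, from $\mathcal O(\rho_\delta\varepsilon)=\mathcal O(\varepsilon/d)$ to about $\varepsilon/d^{2/3}$.

The improvement has two limits. First, the bound is polynomial in $M$, and in $S$ when $\Lambda$ is derived from (3), whereas the bound of [3] is logarithmic in both. It therefore gives no gain for targets with hard constraints. Second, the exponent $C$ is very large and has not been optimized. The result is asymptotic, and we make no claim of practical speed.

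### 3.4 Proof Sketch of Theorem 1

The full proof is in Appendix B. Exact resampling of $\eta$-random blocks mixes in $\widetilde{\mathcal O}(1/\eta)$ steps. The task is to implement one such step at polylogarithmic cost.

**Step 1: Linearizing on a Random Block (Lemmas 4 and 5).** On the block, each $g_i$ is affine up to mean squared error $\widetilde{\mathcal O}(\eta^2)$. Deleting all but its largest coefficient costs another $\widetilde{\mathcal O}(\eta^2)$. Over $\eta d$ sites the total is $\widetilde{\mathcal O}(\eta^3d)$, which explains the exponent $1/3$. Deleting the largest coefficient too could cost $\eta^2d$.

**Step 2: Bounding the Surrogate Error (Lemma 6).** The probes recover this structure. The residual $G$ is polylogarithmic in norm with high probability, and $r$ is a warm start for $\nu$.

**Step 3: Bounding the Correction Error (Lemma 7).** Up to exponentially small errors, the accept-reject chain preserves $\nu$. From almost every state it also follows a rapidly mixing chain to constant accuracy for one mixing time. These two facts give geometric convergence.

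**Step 4: Combining the Parts.** We add the errors over all loops and couple the actual run to the exact run.

## 4 Analysis of the Lipschitz Assumption

We give two sufficient conditions for Assumption 3. Both are proved in Appendix C.

**Proposition 1.** *Suppose (3) holds. Then $\rho_*\le1/d$. If Assumption 2 also holds, then Assumption 3 holds with $\Lambda=2SM\max_iw_i/\min_iw_i$.*

The second condition involves only the data distribution.

**Proposition 2.** *Suppose the neighbor ratios of $q_0$ lie in $[M^{-1},M]$, and $q_0$ satisfies the inequality in Assumption 3 with a constant $\Lambda_0<4$. Then every $q_t$ has neighbor ratios in $[M^{-1},M]$ and satisfies that inequality with $\Lambda=40M^2/(4-\Lambda_0)$.*

For such targets one may take $\delta=0$, and the number of evaluations does not depend on $S$. An Ising model with $\pm1$ spins, bounded fields and couplings $A_{ij}$ qualifies when $\max_j\sum_i|A_{ij}|<1$, whatever its degrees.

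## 5 Conclusion

For bounded scores and a fixed vocabulary, the hypothesis behind GADD supports high-accuracy sampling with $\widetilde{\mathcal O}(d^{1/3})$ score evaluations. We do not know whether the exponent $1/3$ is optimal. It also remains open whether the same rate holds with logarithmic dependence on $M$, or with score error measured only under $q_t$.

# Appendix

## A Additional Related Works

**Correction Methods.** Running MCMC on the reverse transition (2) follows [14]. The Poisson product in (5) is the coin of [13], which descends from exact simulation of diffusions [15]. The estimator (4) combines Shapley's averaging over orders [16] with a forward-backward martingale decomposition in the manner of Lyons and Zheng [17].

**Sensitivity and Concentration.** Lemma 4 is inspired by work on Boolean functions of low sensitivity: their pointwise noise stability [18], their random restrictions [19], and their small sensitive blocks [20]. Lemma 2 is the Aida–Stroock argument [21], applied to self-bounding functions in the sense of [22].

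## B Proof of Theorem 1

By the choice of $C_0$, the parameter $K$ exceeds any fixed absolute constant, and $d\le2^K\le e^{J/100}$. We use these facts without comment. Scores are exact except in the last part of Step 4.

A positive law $\mu$ on a finite product space has *influence at most $c$* if
$$\sum_{i\ne j}\mathrm{TV}\big(\mu^i(\cdot\mid x^{-i}),\mu^i(\cdot\mid y^{-i})\big)\le c$$
whenever $x,y$ differ only at $j$. Define
$$\mathcal E_\mu(\phi)=\sum_j\mathbb E_\mu\mathrm{Var}(\phi\mid x^{-j}),\qquad V(\phi)(x)=\sum_j\max_{y:\,y^{-j}=x^{-j}}(\phi(x)-\phi(y))_+^2.$$
A state and its resampling at one site are exchangeable, so $\mathcal E_\mu(\phi)\le\mathbb E_\mu V(\phi)$. The first two lemmas are standard.

**Lemma 1.** *If $\mu$ has influence at most $c<1$, then $\mathrm{Var}_\mu\phi\le\mathcal E_\mu(\phi)/(1-c)$. Moreover, for every positive law $\tilde\mu$,*
$$W_1(\tilde\mu,\mu)\le\frac1{1-c}\,\mathbb E_{x\sim\tilde\mu}\sum_i\mathrm{TV}\big(\tilde\mu^i(\cdot\mid x^{-i}),\mu^i(\cdot\mid x^{-i})\big).$$

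**Lemma 2.** *Suppose $\mathrm{Var}_\mu\le C_P\,\mathcal E_\mu$ with $C_P\ge1$. Let $\Psi\ge0$ satisfy $V(\Psi)\le A\Psi$. Then*
$$\mathbb E_\mu\exp\big(\theta(\sqrt\Psi-\mathbb E_\mu\sqrt\Psi)\big)\le2\qquad\text{for }|\theta|\le\frac1{2\sqrt{C_PA}}.$$

Call a positive law $\pi$ on $\{0,1\}^E$, with $E\subseteq[d]$, *admissible* if for all $j$ and $z$,
$$|g_j(z)|\le\log K,\qquad \sum_i|D_jg_i(z)|\le K,\qquad \sum_i|D_jp_i(z)|\le\frac1{4\Gamma},$$
where $\Gamma:=\max_{i,z,z'}e^{g_i(z)-g_i(z')}$. Admissibility is preserved by exchanging labels and by fixing bits. It implies influence at most $1/4$. Step 4 checks that every law passed to Algorithm 2 is admissible.

**Lemma 3.** *Let $\pi$ be admissible, let $E=E_1\cup E_2$, and let $u\in(0,1)$. Consider the chain that picks $E_1$ or $E_2$ by a fair coin, draws a $u$-random subset of it, and resamples that subset exactly under $\pi$. This chain contracts $W_1$ by the factor $1-u/6$.*

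All lemmas are proved in Appendix D.

### B.1 Step 1: Linearizing on a Random Block

Call a random set $Z$ *$\alpha$-sparse* if $\mathbb P(j\in Z\mid Z\setminus j)\le\alpha$ almost surely for every $j$. Independence is not required.

**Lemma 4 (Linearization).** *Suppose $\sum_j|D_j\phi(z)|\le K$ for all $z$. If $Z$ is $\alpha$-sparse with $\alpha\le1/2$, then*
$$\mathbb E\Big(\phi(Z)-\phi(\emptyset)-\sum_{j\in Z}D_j\phi(\emptyset)\Big)^2\le CK^2\alpha^2\log(1/\alpha).$$

Fix an admissible $\pi$ on $\{0,1\}^d$, with current state $\emptyset$. Put
$$c_{ij}=D_jg_i(\emptyset),\qquad \ell_i(z)=g_i(\emptyset)+\sum_{j\in z}c_{ij},\qquad \xi_i=g_i-\ell_i,$$
$$b_i(B)=\sum_{j\in B}|c_{ij}|-\max_{j\in B}|c_{ij}|.$$
For $z\subseteq B$, define
$$\Phi(B,z)=\sum_{i\in B}\Big(\xi_i(z)^2+\sum_{H\in\mathcal H}\xi_i(B\cap H)^2+b_i(B)^2+\eta^2\Big).$$
Call $B$ *good* if $\mathbb E_{z\sim\pi_B}\exp\big(\sqrt{\Phi(B,z)}/K^2\big)\le e^{4K}$.

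**Lemma 5.** *An $\eta$-random block is good with probability at least $1-3e^{-4K}$. For every $B$, we have $V(\Phi(B,\cdot))\le144K^3\Phi(B,\cdot)$.*

### B.2 Step 2: Bounding the Surrogate Error

**Lemma 6.** *Let $B$ be good and $\nu=\pi_B$. For every outcome of the probe noise:*

*(a) $|\hat g_i|\le3\log K$, and the set $\Omega=\{z:\|G(z)\|\le J^2\}$ satisfies $\nu(\Omega^c)\le e^{-J}$.*

*(b) The surrogate $r$ is within total variation distance $2e^{-K^9}$ of a law $p\le e^{J/100}\nu$.*

### B.3 Step 3: Bounding the Correction Error

**Lemma 7.** *Let $B$ be good and fix the surrogate. If line 3 of Algorithm 2 starts from a law $p\le e^{J/100}\nu$, its output is within total variation distance $e^{-J/20}$ of $\nu$.*

### B.4 Step 4: Combining the Parts

**The binary sampler.** By Lemmas 5–7, one iteration of Algorithm 2, from any state, differs from an exact block update by at most
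$$3e^{-4K}+2e^{-K^9}+e^{-J/20}\le4e^{-4K}$$
in total variation. Let $R=\lceil18K/\eta\rceil\le19K^5d^{1/3}$. Lemma 3 with $E_1=E_2=[d]$ bounds the error of Algorithm 2 on an admissible law by
$$d(1-\eta/6)^R+4Re^{-4K}\le e^{-K}.\tag{6}$$

**Admissibility.** Let $\pi$ be a law passed to Algorithm 2, and put $c=\lambda M\Lambda\le1/(8M^2)$. Assumption 2 gives $|g_i-\log\lambda|\le\log M$. Hence $|g_i|\le\log(64M^4\Lambda)\le\log K$ and $\Gamma\le M^2$.

Assumption 3 gives $\sum_i|D_jg_i|\le\Lambda\le K$. Since $\sigma'(g)\le e^g\le\lambda M$ on the relevant range, we also get $\sum_i|D_jp_i|\le c\le1/(4\Gamma)$.

**One reverse transition.** Suppose the binary draws are exact. The inner loop of Algorithm 1 then alternates conditional draws from the joint law of $(a,z)$ proportional to $\lambda^{|z|}q_{t_k}(x[z])$. Summing over the unused entries of $a$ shows that the law of $x[z]$ is (2). So (2) is stationary for this loop.

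Take two states that differ only at $j$, and couple their vectors $a$ to agree off $j$. In each copy, $z^j=1$ has probability at most $\lambda M\le c$. Given the two values of $z^j$, Assumption 3 shows that the conditionals of the other bits differ by at most $c$ in total. Lemma 1 couples those bits with at most $2c$ expected disagreements.

The new expected Hamming distance is therefore at most $4c\le1/2$. By path coupling and (6), each reverse transition has error at most $d2^{-2K}+2Ke^{-K}$. Since $N\le K$, (1) shows that the exact run has error at most
$$\varepsilon/4+K(2^{-K}+2Ke^{-K})\le\varepsilon/2.$$

**Cost.** One iteration of Algorithm 2 uses at most $|\mathcal H|+J^{34}(J+1)\cdot2J^{10}\le J^{46}$ evaluations. Thus $N_{\rm total}\le 2K^2RJ^{46}\le d^{1/3}J^{48}$.

**Estimation error.** Let $\tilde g$ denote the log-odds computed from $s_t$. The logarithm is $M$-Lipschitz on $[M^{-1},M]$. So $\mathbb E\|\tilde g-g\|_1\le SM\varepsilon_{\rm est}$ at each query of the exact run.

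Couple the actual run with the exact run until they first differ. At a probe, the noisy readings can be coupled to agree except with probability $\|\tilde g-g\|_1/(2\eta)$. Within an accept-reject move, the query points do not depend on the answers. Moreover (5) is $1$-Lipschitz in each $\hat\Delta_l$, and $L_n\le J^{10}$. The two acceptance probabilities therefore differ by at most the sum of $\|\tilde g-g\|_1$ over the queries of that move.

Hence the runs differ with probability at most $\eta^{-1}SM\,d^{1/3}J^{48}\varepsilon_{\rm est}$. This is at most $\varepsilon/2$ when $C$ is large enough. ∎

## C Proofs of Propositions 1 and 2

**Proposition 1.** Let $x,y$ differ only at $j$, and let $\tau_i$ be the total variation distance between their conditionals at $i$. The distance $W_1$ is at least the sum of the total variation distances between one-site marginals. So
$$1-\rho_t\ge W_1\big(P_t(x,\cdot),P_t(y,\cdot)\big)\ge1-w_j+\sum_{i\ne j}w_i\tau_i.$$
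This gives $\rho_t\le\min_jw_j\le1/d$ and $\sum_i\tau_i\le\max_iw_i/\min_iw_i$. Under Assumption 2, every conditional probability is at least $1/(SM)$. The $i$-th term in Assumption 3 is therefore at most $2SM\tau_i$. ∎

**Proposition 2.** Let $t>0$ and identify $[S]$ with $\mathbb Z_S$. Then $X_t$ is $X_0$ plus independent noise, so
$$\frac{q_t(x+ae_i)}{q_t(x)}=\mathbb E[\phi_{i,a}(X_0)\mid X_t=x],\qquad \phi_{i,a}(x):=\frac{q_0(x+ae_i)}{q_0(x)}.$$
This proves the ratio bound. For neighbors $x,x'$ we also have
$$\sum_i\max_a|\phi_{i,a}(x)-\phi_{i,a}(x')|\le M(\Lambda_0+1)\le5M.$$

If the log-ratio of two laws has range of length $v$, their total variation distance is at most $v/4$. To see this, differentiate along the exponential interpolation and bound the resulting covariance by $\frac12\cdot\frac v2$.

Each posterior of $X_0$ is $q_0$ times one-site factors, so it has influence at most $\Lambda_0/4$. Changing one token of $X_t$ changes the posterior conditionals only at that site. By Lemma 1, the posterior moves by at most $4/(4-\Lambda_0)$ in $W_1$. Taking logarithms costs a factor $M$, and comparing two tokens costs a factor $2$. Hence $\Lambda\le 2M\cdot5M\cdot4/(4-\Lambda_0)$. ∎

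## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Let $n$ be the number of sites, and let $P,\tilde P$ be the uniform-scan Gibbs kernels of $\mu,\tilde\mu$. By path coupling [23, Theorem 14.6], $P$ contracts $W_1$ by the factor $1-(1-c)/n$. A chain that contracts by a factor $1-\rho$ has spectral gap at least $\rho$ [23, Theorem 13.1]. This is the variance bound. Also,
$$W_1(\tilde\mu,\mu)\le W_1(\tilde\mu\tilde P,\tilde\mu P)+\Big(1-\frac{1-c}n\Big)W_1(\tilde\mu,\mu).$$
Updating the same site in both copies bounds the first term by $1/n$ times the expectation in the lemma. ∎

### D.2 Proof of Lemma 2

Let $\psi=\sqrt\Psi$. When $\psi(x)>\psi(y)$, we have $\psi(x)-\psi(y)\le(\Psi(x)-\Psi(y))/\psi(x)$. So $V(\psi)\le A$, and in particular $\psi$ changes by at most $\sqrt A$ along an edge.

Charge each edge to its endpoint with larger $\psi$. Since $|\theta|\sqrt A\le1/2$, the mean value theorem gives $\mathcal E_\mu(e^{\theta\psi/2})\le A\theta^2\,\mathbb E e^{\theta\psi}$. Thus $f(\theta)=\mathbb Ee^{\theta(\psi-\mathbb E\psi)}$ satisfies
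$$f(\theta)\le\frac{f(\theta/2)^2}{1-C_PA\theta^2}.$$
Iterating, and using $f(\theta/2^k)^{2^k}\to1$, we obtain $f(\theta)\le\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le e^{2/3}<2$. ∎

### D.3 Proof of Lemma 3

Let $x,x'$ differ only at $j$, and use the same subset $U$ for both. With probability at least $u/2$ we have $j\in U$, and the copies coalesce.

Otherwise, let $z$ be the result of the update from $x$. By Lemma 1, the expected number of new disagreements given $U$ is at most $\frac43\mathbb E\big[\sum_{i\in U}|D_jp_i(z)|\mid U\big]$.

Adding a site $i$ to $U$ reweights the law of $z^{-i}$ by a factor proportional to $1+e^{\pm g_i(z)}$, with the sign fixed by $x^i$. The normalized factor is at most $\Gamma$, and $D_jp_i$ does not depend on $z^i$. For either outcome of the coin, it follows that
$$\mathbb E\big[\mathbf 1_{i\in U}|D_jp_i(z)|\big]\le u\Gamma\,\mathbb E|D_jp_i(z)|.$$
The sum over $i$ is at most $u/4$. So the expected distance is at most $1-u/2+u/3$, and path coupling completes the proof. ∎

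### D.4 Proof of Lemma 4

Give each element an independent uniform time in $[0,1]$. Let $Z_u$ be the set of elements of $Z$ whose time is at most $u$.

Suppose $j$ has conditional inclusion probability $p\le\alpha$ given $Z\setminus j$. Its conditional arrival rate at time $u$ is then $p/(1-pu)\le2\alpha$. By averaging, every element arrives at rate at most $2\alpha$ in the natural filtration of $(Z_u)$.

The function $D_j\phi$ has discrete gradient of $\ell_1$ norm at most $2K$. So for every fixed set $A$,
$$\mathbb E|D_j\phi(A\cup Z_u)-D_j\phi(A)|\le4\alpha K.\tag{7}$$

Fix $u$ and $\tau>0$, and let $P_j=\mathbb P(|D_j\phi(Z_u)-D_j\phi(\emptyset)|>\tau)$. Then $P_j\le4\alpha K/\tau$ by (7), and $\sum_jP_j\le2K/\tau$ by the gradient bound. We claim that
$$\sum_jP_j\le528\,\alpha K^2/\tau^2\qquad\text{for }\tau\ge64\alpha K.\tag{8}$$

At most $4K/\tau$ indices have $|D_j\phi(\emptyset)|>\tau/4$. They contribute at most $16\alpha K^2/\tau^2$.

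For the other indices, let $n=\lfloor\tau/(64\alpha K)\rfloor$. Take independent copies $Y_1,\dots,Y_n$ of $Z_u$, with union $Y$. Fix such an index $j$, and let $\mathcal A_l$ be the event defining $P_j$ for the copy $Y_l$. On $\mathcal A_l$ we have $|D_j\phi(Y_l)|>3\tau/4$. Given $Y_l$:

- some other $\mathcal A_{l'}$ occurs with probability at most $nP_j\le1/16$;
- by repeated use of (7), $|D_j\phi(Y)-D_j\phi(Y_l)|>\tau/4$ has probability at most $16n\alpha K/\tau\le1/4$.

The events that $\mathcal A_l$ alone occurs are disjoint. Hence $\mathbb P(|D_j\phi(Y)|>\tau/2)\ge nP_j/2$. But at most $2K/\tau$ indices satisfy $|D_j\phi(Y)|>\tau/2$. The remaining indices therefore contribute at most $4K/(n\tau)\le512\alpha K^2/\tau^2$, which proves (8).

Integrating $2\tau\sum_jP_j$ over $\tau\in[0,2K]$ gives
$$\mathbb E\sum_j\big(D_j\phi(Z_u)-D_j\phi(\emptyset)\big)^2\le C\alpha K^2\log(1/\alpha).\tag{9}$$
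The quantity squared in the lemma is the sum of $D_j\phi(Z_{u-})-D_j\phi(\emptyset)$ over all arrivals $(j,u)$. Its compensator is at most $2\alpha\cdot2K$ in absolute value. Its martingale part has second moment at most $2\alpha$ times the right side of (9). ∎

### D.5 Proof of Lemma 5

Draw $B$ and then $z\sim\pi_B$. Give each site a mark: $*$ if it is outside $B$, and $z^i$ otherwise.

**The law of the marks.** Fix all marks except that of $i$, and let $B'$ be the block they define. The marks $*,0,1$ have conditional weights
$$1-\eta,\qquad\eta v_i,\qquad\eta v_ie^{g_i(z)},$$
where
$$v_i=\pi_{B'\cup i}(z^i=0)=\big(1+\mathbb E_{\pi_{B'}}e^{g_i}\big)^{-1}.\tag{10}$$
So $i\in B$ has conditional probability at most $\alpha:=4K\eta$.

Now change the mark of $j$. The log-odds change by at most $K$ in $\ell_1$. The numbers $v_i$ change only if $j$ enters or leaves $B$. In that case $\pi_B$ moves by at most $2$ in $W_1$, by conditioning on $z^j$ and applying Lemma 1.

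The first expression in (10) bounds the total change of $v_i$ over $i\in B\setminus j$ by $2$. The map $z\mapsto(e^{g_i(z)})_i$ is $K^2$-Lipschitz into $\ell_1$, so the second expression bounds the total change over the other $i\ne j$ by $2K^2$. The law of the marks thus has influence at most $C\eta K^3\le1/2$. By Lemma 1 it satisfies $\mathrm{Var}\le2\mathcal E$.

**The mean of $\Phi$.** Given $i\in B$, the sets $z\setminus i$ and $(B\cap H)\setminus i$ are $\alpha$-sparse. Lemma 4 applies to $g_i$, because $D_jg_i=D_ig_j$. Also,
$$b_i(B)^2\le\sum_{j\ne k\in B}|c_{ij}c_{ik}|,$$
which has conditional mean at most $\eta^2K^2$.

Each site contributes at most $4K$ terms to $\Phi$. Since $\log(1/\alpha)\le2K$, each term has conditional mean at most $CK^5\eta^2$. Therefore $\mathbb E\Phi\le CK^6\eta^3d\le1$.

**Self-bounding.** Write $\Phi$ as a sum of at most $4K$ expressions $\sum_{i\in B}e_i^2$, in each of which $|e_i|\le2K$. At a given configuration, changing mark $j$ changes $e_i$ by at most $a_{ij}$. According to the type of term, $a_{ij}$ is $|D_j\xi_i|$ at the relevant set, or $|c_{ij}|$, or $0$.

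Each matrix $a$ is symmetric with row sums at most $2K$, so its operator norm is at most $2K$. Changing mark $j$ decreases $\sum_{i\in B}e_i^2$ by at most
$$\mathbf 1_{j\in B}\,e_j^2+2\sum_{i\in B}|e_i|a_{ij}.$$
As a vector indexed by $j$, this has norm at most $6K(\sum_{i\in B}e_i^2)^{1/2}$. By Cauchy–Schwarz, $V(\Phi)\le144K^3\Phi$ on the space of marks, and hence also for fixed $B$.

Lemma 2 now gives $\mathbb E\exp(\sqrt\Phi/K^2)\le3$. Markov's inequality completes the proof. ∎

### D.6 Proof of Lemma 6

**(a)** The bound on $\hat g_i$ follows from the range imposed on $\varphi_i$. Put
$$e_i=\max_H|\xi_i(B\cap H)|+b_i(B)+\eta.$$
Let $\varphi_i^*$ be obtained from $\ell_i$ by keeping the constant and the coefficient of largest absolute value in $B$. It is a feasible fit, and it deviates from the readings by at most $e_i$.

So $|\varphi_i-\varphi_i^*|\le2e_i$ at every probe. This difference depends on at most two bits, and the probes show all their patterns. Hence $|\varphi_i-\ell_i|\le3e_i$ on all subsets of $B$.

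Let $\hat c_{ij}=\beta_i\mathbf 1_{j=j(i)}$. The range of an affine function on a cube has length equal to the $\ell_1$ norm of its coefficients, so $\sum_{j\in B}|\hat c_{ij}-c_{ij}|\le6e_i$. Since $c$ is symmetric, $\|\hat c-\hat c^{\mathsf T}\|_{\rm F}\le12\|e\|$.

Whether or not $i$ is paired, $|\hat g_i-\varphi_i|\le|\hat c_{i,j(i)}-\hat c_{j(i),i}|$. Using $\|e\|^2\le3\Phi$, we obtain
$$\|G(z)\|\le\sqrt{\Phi(B,z)}+15\|e\|\le30\sqrt{\Phi(B,z)}.\tag{11}$$
Since $B$ is good, $\nu\big(\sqrt\Phi>K^2(4K+v)\big)\le e^{-v}$ for all $v\ge0$. Taking $v=J$ proves (a). Integrating gives $\mathbb E_\nu\Phi\le CK^6$.

**(b)** The law $r$ is a product over factors $\mathcal I$ of one or two sites. Subadditivity of entropy [22, Chapter 4] states that
$$\mathrm{KL}(\nu\|r)\le\sum_{\mathcal I}\mathbb E_\nu\mathrm{KL}\big(\nu(\cdot\mid z^{-\mathcal I})\,\|\,r_{\mathcal I}\big).$$
A divergence is at most one eighth of the squared range of the log-ratio. Here this is at most $\frac12\max G_i^2$, with the maximum taken over the edges of the factor. Each state of a factor has conditional $\nu$-probability at least $1/(4K^2)$. Therefore
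$$\mathrm{KL}(\nu\|r)\le2K^2\,\mathbb E_\nu\|G\|^2\le CK^8.$$

Let $\Psi=\Phi+\max(-F,0)$. Since $\mathbb E_\nu e^{-F}=1$, we have $\mathbb E_\nu\Psi\le CK^6$. The set $\mathcal A=\{\sqrt\Psi\le K^4\}$ thus has $\nu(\mathcal A)\ge1/2$. Data processing gives $\nu(\mathcal A)\log(1/r(\mathcal A))\le\mathrm{KL}(\nu\|r)+\log2$, so $r(\mathcal A)\ge e^{-K^9}$.

On one factor of $r$, the variance of a function is at most its largest squared edge difference. Each edge has weight at least $(1+K^3)^{-3}$ in the Dirichlet form of the factor. Tensorization of variance gives $\mathrm{Var}_r\le2K^9\mathcal E_r$.

By Lemma 5 and (11), $V(\Psi)\le200K^3\Psi$. So Lemma 2 applies under $r$ with $\theta=\pm K^{-7}$. The negative sign, together with the bound on $r(\mathcal A)$, gives $\mathbb E_r\sqrt\Psi\le2K^{16}$. The positive sign then gives $r(\sqrt\Psi>3K^{16})\le2e^{-K^9}$.

Let $p$ be $r$ conditioned on $F\ge-9K^{32}$. Then $\mathrm{TV}(p,r)\le2e^{-K^9}$ and $p\le2e^{9K^{32}}\nu\le e^{J/100}\nu$. ∎

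### D.7 Proof of Lemma 7

We have $|g_i|,|\hat g_i|\le\frac12\log J$, and so $|G_i|\le\log J$.

**Part 1: Proposal paths are regular.** Draw $z\sim\nu$, and independently draw a side and a set $U$ as in the algorithm. Order $U$ as $i_1,\dots,i_n$ by independent uniform times in $[0,1]$. Each site then arrives at rate at most $2h$.

Redraw the bits in this order to get a path $w_0=z,w_1,\dots,w_n=z'$. We consider two laws:

- under $\mathbb P$, bit $i_k$ is drawn with mean $m_{i_k}$;
- under $\mathbb Q$, it is drawn with mean $p_{i_k}(w_{k-1})$.

Under $\mathbb Q$, each $w_k$ has law $\nu$ given the ordered list, and the path law is invariant under reversal.

The $\chi^2$ divergence between the two draws of bit $i$, in either direction, is at most $JG_i^2$. Stop the path when it first lies outside $\Omega$. By Gronwall's inequality, both stopped likelihood ratios have second moment at most $\exp(2hJ^5)\le2$. So for events $\mathcal A$ determined by the stopped path,
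$$\mathbb P(\mathcal A)\le\sqrt{2\mathbb Q(\mathcal A)},\qquad\mathbb Q(\mathcal A)\le\sqrt{2\mathbb P(\mathcal A)}.\tag{12}$$
In particular, the path leaves $\Omega$ with $\mathbb P$-probability at most $\sqrt{2(d+1)e^{-J}}$.

Call step $k$ *light* if $|G_{i_k}(w_{k-1})|\le J^{-2}$, and *heavy* otherwise. This is unchanged by reversal, because $G_i$ does not depend on bit $i$. Consider the conditions
$$\max_k\Big|\sum_{l>k}(z'^{i_l}-m_{i_l})G_{i_l}(w_k)\Big|\le J^3,\qquad\Big|\sum_{k\text{ light}}(z'^{i_k}-m_{i_k})G_{i_k}(w_{k-1})\Big|\le\frac12.\tag{13}$$
Let $\mathcal A$ be the event that the path stays in $\Omega$ but violates (13).

Under $\mathbb P$, given the list and $w_k\in\Omega$, Hoeffding's inequality bounds the failure probability of the first condition at $k$ by $2e^{-2J^2}$. The second sum, stopped on leaving $\Omega$, is a $\mathbb P$-martingale $\mathcal M$ with jumps at most $J^{-2}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\pm J^2\mathcal M}\le e^{2hJ^8}\le2$. Thus
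$$\mathbb P(\mathcal A)\le2(d+1)e^{-2J^2}+4e^{-J^2/2}.$$
By (12) and the reversibility of $\mathbb Q$, the reversal of $\mathcal A$ has $\mathbb P$-probability at most $2\mathbb P(\mathcal A)^{1/4}$.

Call a path *regular* if it stays in $\Omega$ and both it and its reversal satisfy (13). We have shown that
$$\mathbb P(\text{irregular})\le e^{-J/3}.\tag{14}$$
Finally, telescoping gives
$$\Delta=\sum_k(z'^{i_k}-m_{i_k})G_{i_k}(w_{k-1})-\sum_k(z^{i_k}-m_{i_k})G_{i_k}(w_k).\tag{15}$$
Averaging (15) over the order shows that $Y(z,z')-Y(z',z)$ has mean $\Delta$.

**Part 2: An exactly reversible chain.** Define $\chi(z,z')$ to be $1$ if $|\Delta|\le3\log J-1$, and $0$ if $|\Delta|\ge3\log J+2$. Otherwise let it be the mean of the first factor in (5). This function is symmetric in $z$ and $z'$.

The *idealized move* accepts with probability $\chi J^{-2}e^{\Delta/2}$. It is reversible for $\nu$, because $\nu=re^F$ and the proposal is a conditional law of $r$.

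Let $\tilde P$ be the kernel that draws $U$ and makes $J^5$ idealized moves. Let $P$ be the kernel that draws $U$ and resamples it exactly under $\nu$. Define
$$\Omega_1=\{z:\mathbb P(\text{irregular}\mid z)\le e^{-J/6}\}.$$
By (14), $\nu(\Omega_1^c)\le e^{-J/6}$. We claim that
$$\mathrm{TV}(\tilde P(z,\cdot),P(z,\cdot))\le20J^{-29}\qquad\text{for }z\in\Omega_1.\tag{16}$$

Fix $z\in\Omega_1$. Let $r_U,\nu_U$ be the conditional laws on $U$ given the other bits of $z$. Put $\tau=1+\log J$ and
$$\epsilon_U=\mathbb E_{z'\sim r_U}\big[(1+\|G(z')\|^2)\,\mathbf 1\{|F(z')-F(z)|>\tau\}\big].$$
By (13) and (15), a regular path with $|\Delta|>\tau$ has at least two heavy steps. Inside $\Omega$, at most $J^8$ sites have $|G_i|>J^{-2}$, so heavy steps occur at rate at most $2hJ^8$. Therefore
$$\mathbb E_U\epsilon_U\le(1+J^4)(2hJ^8)^2+(1+d\log^2J)e^{-J/6}\le9h^2J^{20}.\tag{17}$$

Fix $U$ with $\epsilon_U\le1/2$. Write $\nu_U=r_Ue^{F-F(z)}/\mathcal Z$, and let $\psi=[\,|F-F(z)|-\tau\,]_0^1$. Then $\nu_U(\psi=0)\ge e^{-\tau}/(2\mathcal Z)$.

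We have $V(\psi)\le\|G\|^2$, and $V(\psi)$ vanishes unless $\tau<|F-F(z)|\le2\tau$. By Lemma 1,
$$\nu_U(\psi=0)\,\nu_U(\psi=1)\le\mathrm{Var}_{\nu_U}\psi\le2e^{2\tau}\epsilon_U/\mathcal Z.$$
So the set $\mathcal G=\{\psi<1\}$ satisfies $\nu_U(\mathcal G^c)\le4e^{3\tau}\epsilon_U\le J^4\epsilon_U$.

Between points of $\mathcal G$ we have $|\Delta|\le2\tau+2$. There $\chi=1$ and the acceptance probability is at least $2J^{-4}$. Consider the chain that also rejects all proposals outside $\mathcal G$. Its stationary law is $\nu_U(\cdot\mid\mathcal G)$, and its rows share a common part of mass at least $J^{-4}$. After $J^5$ moves it is within $e^{-J}$ of stationarity.

Started at $z$, this chain differs from the idealized chain with probability at most $J^5\epsilon_U$. The idealized chain thus ends within $2J^5\epsilon_U+e^{-J}$ of $\nu_U$. This bound is trivial when $\epsilon_U>1/2$. Averaging with (17) proves (16).

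**Part 3: Geometric convergence.** Let $k=J^{28}$. By Lemma 3, $\mathrm{TV}(P^k(z,\cdot),\nu)\le de^{-J/6}\le1/16$ for every $z$. Together with (16), this gives
$$\mathrm{TV}(\tilde P^k(z,\cdot),\nu)\le\tfrac18+\zeta(z),\qquad\zeta(z):=\sum_{l<k}P^l(z,\Omega_1^c),$$
and $\mathbb E_\nu\zeta\le ke^{-J/6}$.

For any law $p\le e^{J/100}\nu$, write
$$p\tilde P^k-\nu=\sum_z(p(z)-\nu(z))\big(\tilde P^k(z,\cdot)-\nu\big).$$
It follows that
$$\mathrm{TV}(p\tilde P^k,\nu)\le\tfrac14\mathrm{TV}(p,\nu)+2ke^{J/100-J/6}.$$
The bound $p\le e^{J/100}\nu$ is preserved by $\tilde P$. Iterating $J$ times shows that the idealized version of line 3 has error at most $4^{-J}+e^{-J/7}$.

**Part 4: The actual moves.** Call the data $(\text{side},U,z,z')$ *safe* if a uniformly random order gives an irregular path with probability at most $e^{-J/6}$. By (14), unsafe data have $\mathbb P$-probability at most $e^{-J/6}$.

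Fix safe data. By (13), a sample of $Y(z,z')-Y(z',z)$ has absolute value at most $2J^4$, except with probability $2e^{-J/6}$. Its absolute value never exceeds $e^{J/50}$, so clipping it at $\pm2J^4$ changes its mean by less than $1/2$. Hoeffding's inequality for the clipped samples gives
$$\Pr(|\hat\Delta_l-\Delta|>1)\le2J^{10}e^{-J/6}+2e^{-J^2/32}\le e^{-J/7}.$$
Hence the mean of the first factor in (5) is within $e^{-J/7}$ of $\chi$.

If $|\Delta|<3\log J+2$, each later factor has mean within $e^{J/50-J/7}$ of $f:=\frac12+\Delta/(8\log J)$. Moreover,
$$\mathbb Ef^{\mathsf n}=e^{4(f-1)\log J}=J^{-2}e^{\Delta/2},\qquad\Pr(\mathsf n>J)\le e^{-J}.$$
So on safe data, the actual and idealized acceptance probabilities differ by at most $e^{-J/10}$.

At each move of the idealized chain, the state has law at most $e^{J/100}\nu$ conditionally on the side and $U$. Unsafe data therefore occur with probability at most $e^{J/100-J/6}$ per move. Coupling the two chains over all $J^{34}$ moves bounds the total error by
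$$J^{34}\big(e^{J/100-J/6}+e^{-J/10}\big)+4^{-J}+e^{-J/7}\le e^{-J/20}.\qquad∎$$
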